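# Sharp Limits on the Power Optimality of Standardized Margin Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a location–scale model, ranking candidates by the standardized margin $\{\mu(X)-c\}/\sigma(X)$ is power-optimal for selecting responses $Y\ge c$ with false discovery rate (FDR) control (Wang et al., 2026). We determine how far this assumption can be relaxed if the ranking is to remain optimal, at the population level, for every threshold and FDR level. We study continuous models in which $(\mu,\sigma)$ fills $[-L,L]\times[1,2]$ and the standardized residuals have tails at most $2\exp\{-(t/b)^p\}$, with $b$ a sufficiently large constant. For $1\le r\le L/2$, the largest Wasserstein distance that optimality permits between residual laws on $|\mu|\le r$ has order $(r/L)^{1-1/p}$ when $p>1$ and $1/\log(L/r)$ when $p=1$. For $L=\infty$, the location–scale model is necessary when $p\ge1$, and we construct counterexamples for every $p<1$. We also give matching bounds for near-optimality. With $L=\infty$ and $p=2$, among models whose residual laws differ by at least $d$ on $|\mu|\le1$, the smallest worst-case excess FDR of the ranking is $\exp\{-\Theta(d^{-2}\log(1/d))\}$ as $d\to0$.

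## 1 Introduction

A screening campaign often uses one predictive model for several targets. A solubility requirement may be tightened during a project, or each candidate may come with its own threshold. Calibration on held-out data limits false selections, but the number of successful selections depends on how the candidates are ranked.

Uncertainty-normalized empirical calibration (UNEC), introduced by Wang et al. (2026), fits a conditional mean $\mu$ and a conditional scale $\sigma$ once. For any threshold $c$, it then ranks candidates by $(\mu-c)/\sigma$. Their Theorems 3 and 5 show that UNEC asymptotically attains oracle power under a location–scale model, in which the standardized residual is independent of the covariates. They identify this restriction as a main limitation of their theory.

There is room for a broader result, because UNEC calibrates a separate cutoff for each threshold. The map from score to success probability may therefore change with $c$, which allows the residual law to change with the covariates. We ask how much it can change before the ranking loses power.

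We answer this question for one-sided binary loss at the population level, for continuous models in which $(\mu,\sigma)$ fills $[-L,L]\times[1,2]$ and the residuals obey a uniform tail bound. For exponential or lighter tails, Theorem 1 bounds the excess FDR of the ranking from below in terms of the departure from location–scale structure. Theorem 2 constructs models showing that the bound is sharp in both the range of the mean and the excess FDR. Two conclusions follow. When the mean is bounded, exact optimality extends to models that are not location–scale, by an amount that we determine up to constants. When the mean ranges over the real line, there is no such extension under exponential tails, but there is one in every heavier class $\exp\{-(t/b)^p\}$, $p<1$, with $b$ large enough.

## 2 Background and Related Work

**Problem setup.** Write the covariate as $x=(\mu,\sigma,w)\in\Theta\times\mathcal W$. Here $\Theta\subset\mathbb R\times(0,\infty)$ is a product of two nondegenerate closed intervals, and the separable metric space $\mathcal W$ holds any remaining information. A *model* specifies
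$$Y=\mu+\sigma\epsilon,\qquad \epsilon\mid X=x\ \sim\ F_x,$$
where each distribution function $F_x$ has mean zero and variance one, and $(x,z)\mapsto F_x(z)$ is continuous. It is *location–scale* if $F_x$ does not depend on $x$. A *design* is a law of $X$ under which $(\mu,\sigma)$ has a Lebesgue density.

For a threshold $c$, the score and the conditional error probability are
$$Z_c(x)=\frac{\mu-c}{\sigma},\qquad e_c(x)=\mathbb P(Y<c\mid X=x)=F_x\{-Z_c(x)\}.$$
An observation-wise rule selects a candidate when $X\in B$. Its population FDR is $\mathbb P(Y<c\mid X\in B)$, taken to be zero if $B$ is null. Its power is $\mathbb P(X\in B\mid Y\ge c)$, defined when $\mathbb P(Y\ge c)>0$. A *margin rule* has $B=\{Z_c\ge z\}$ for some $z\in[-\infty,\infty]$.

For $q\in(0,1)$, let $\mathrm{Pow}^*(c,q)$ be the supremum of power over rules with FDR at most $q$, and let $\mathrm{Pow}^{\rm U}(c,q)$ be the same supremum over margin rules. By Theorem 1 of Wang et al. (2026), under its regularity conditions, $\mathrm{Pow}^{\rm U}$ is the limiting power of UNEC with the true $\mu$ and $\sigma$, as the calibration size and then the test size grow.

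**Optimal rankings.** Ranking by $e_c$ is optimal by the Neyman–Pearson argument, which underlies the scores recommended by Jin and Candès (2023), Qin et al. (2025), and Bai and Jin (2026). The standardized margin is also the safety-first ratio of Roy (1952). Location–scale structure is the classical sufficient condition for rankings based on two moments (Meyer, 1987; Schuhmacher and Eling, 2011), and Pav (2015) develops higher-moment corrections to Roy's ratio. We know of no earlier necessity theorem or stability bound for its optimality across thresholds.

**Analytic tools.** Our moment identities are analogous to the Helgason–Ludwig conditions for the Radon transform (Natterer, 1986). We combine an approximate version of them with the dyadic argument behind Bernstein's inverse theorem (DeVore and Lorentz, 1993). The rates in Lemma 1 are classical in weighted approximation (Lubinsky, 2007), and we include a proof for completeness. The infinite product in Lemma 3 is the construction of Ingham (1934).

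## 3 Margin-Optimal Models

Define the *ranking defect* of a model as
$$\Delta=\sup\{e_c(x)-e_c(x'):\ c\in\mathbb R,\ Z_c(x)\ge Z_c(x')\}\ \ge 0.$$
We call the model *margin-optimal* if $\Delta=0$. The next result identifies $\Delta$ as the worst-case excess FDR of the ranking and relates it to power.

> **Proposition 1 (Ranking defect and power).**
>
> (i) Over all designs and thresholds, $\Delta$ is the supremum of the amount by which the FDR of a margin rule exceeds that of a rule with the same selection probability. If $\Delta=0$, then $\mathrm{Pow}^{\rm U}=\mathrm{Pow}^*$ for every design, $c$ and $q$.
>
> (ii) If $\Delta>0$, every design with full support has $\mathrm{Pow}^{\rm U}(c,q)<\mathrm{Pow}^*(c,q)$ for some $c$ and $q$.
>
> (iii) If $\Delta>0$, then for every $\eta>0$, some design, $c$ and $q$ give $\mathrm{Pow}^{\rm U}=0$ and $\mathrm{Pow}^*\ge1-\eta$.

**A first example.** Let $\Theta$ be compact. Let $g\ne0$ be smooth, compactly supported, and orthogonal to $1,z,z^2$. With $\Phi$ the standard normal distribution function and $\kappa>0$ small, set
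$$F_x(z)=\Phi(z)+\kappa(\mu+\sigma z)g(z).$$
Orthogonality preserves the mean and variance. At $z=-Z_c(x)$, the factor $\mu+\sigma z$ equals $c$, so $e_c$ is a decreasing function of $Z_c$. The model is margin-optimal, although it is not location–scale.

**A first obstruction.** The points $(\mu,\sigma+s,w)$ and $(\mu+sz,\sigma,w)$ both have score $-z$ at $c=\mu+(\sigma+s)z$. Whenever both lie in the covariate space, it follows that
$$|F_{\mu,\sigma+s,w}(z)-F_{\mu+sz,\sigma,w}(z)|\le\Delta. \tag{1}$$
This relation links successive moments of the residual.

> **Proposition 2 (Skewness).** If $\Delta=0$ and $\sup_x\mathbb E(\epsilon^4\mid X=x)<\infty$, then, for fixed $(\sigma,w)$, the conditional skewness does not depend on $\mu$.

The gamma, inverse Gaussian and lognormal families have skewness $2\sigma/\mu$, $3\sigma/\mu$ and $3\sigma/\mu+(\sigma/\mu)^3$, respectively. Hence none is margin-optimal on any nondegenerate compact rectangle in $(0,\infty)^2$.

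## 4 Theoretical Results

### 4.1 A lower bound on the ranking defect

For $L\in(0,\infty]$ and $p,b>0$, let $\mathcal M(L,p,b)$ be the class of models with $\Theta=[-L,L]\times[1,2]$ and
$$\mathbb P(|\epsilon|>t\mid X=x)\le2\exp\{-(t/b)^p\}\qquad\text{for all }x\text{ and }t\ge0.$$
When $L=\infty$, the mean ranges over $\mathbb R$. We measure departure from location–scale structure by
$$D_r=\sup_{x,x':\ |\mu|,|\mu'|\le r}W_1(F_x,F_{x'}),\qquad W_1(F,F')=\int|F-F'|.$$
Thus $D_r=0$ exactly when the model is location–scale on $|\mu|\le r$. For $N\ge2$, put
$$\rho_p(N)=\begin{cases}N^{-(1-1/p)},&p>1,\\ 1/\log N,&p=1.\end{cases}$$

> **Theorem 1 (Lower bound).** Let $p\ge1$ and $b>0$. There is $C=C(p,b)$ such that, for every model in $\mathcal M(L,p,b)$, every $r\ge1$, and every integer $N\ge2$ with $Nr\le L$,
> $$D_r>C\rho_p(N)\quad\Longrightarrow\quad\Delta>(Nr)^{-N}.$$

The proof uses (1) to show that, when $\Delta$ is small, the expectation of a polynomial in $\epsilon$ is nearly a polynomial in $\mu$ of no higher degree. A bounded polynomial varies slowly near the middle of a long interval. Polynomial approximation transfers this property to Lipschitz functions of $\epsilon$. Details are in Appendix A.2.

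### 4.2 Matching constructions

Let $f_p(z)\propto\exp(-|z/\beta_p|^p)$ be the density with variance one. It is Gaussian for $p=2$ and Laplace for $p=1$.

> **Theorem 2 (Sharpness).** For each $p>0$, there are $a_p,b_p>0$ such that the following hold for all $b\ge b_p$, $r\ge1$, and integers $N\ge2$.
>
> (a) If $p\ge1$, some model in $\mathcal M(Nr,p,b)$ has $\Delta=0$ and $D_r\ge a_p\rho_p(N)$.
>
> (b) If $p\ge1$, some model in $\mathcal M(\infty,p,b)$ has $\Delta\le(Nr)^{-N}$ and $D_r\ge a_p\rho_p(N)$.
>
> (c) If $p<1$, some model in $\mathcal M(\infty,p,b)$ has $\Delta=0$ and $D_r\ge a_p$.
>
> In each case, every residual density lies between $f_p/2$ and $3f_p/2$.

Part (a) shows that the rate in Theorem 1 cannot be improved even if the defect is zero. Part (b) shows that it cannot be improved even if the mean ranges over $\mathbb R$.

> **Corollary 1 (The extent of power optimality).** Fix $p>0$ and $b\ge b_p$. Implied constants depend only on $p$ and $b$.
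>
> (i) If $p\ge1$ and $1\le r\le L/2<\infty$, then
> $$\sup\{D_r:\ \text{margin-optimal models in }\mathcal M(L,p,b)\}\asymp\rho_p(L/r).$$
>
> (ii) The margin-optimal models in $\mathcal M(\infty,p,b)$ are exactly its location–scale models if and only if $p\ge1$.
>
> (iii) As $d\to0$, the infimum of $\Delta$ over models in $\mathcal M(\infty,p,b)$ with $D_1\ge d$ is
> $$\exp\{-\Theta(d^{-p/(p-1)}\log(1/d))\}\quad\text{if }p>1,\qquad \exp\{-e^{\Theta(1/d)}\}\quad\text{if }p=1.$$

## 5 Discussion

The proofs of Theorems 3 and 5 in Wang et al. (2026) use the location–scale model only to obtain monotonicity of $e_c$ in $Z_c$. Under their remaining assumptions, those theorems therefore extend to all margin-optimal models, including the models of Theorem 2(a). For designs with full support, Proposition 1(ii) rules out any further extension that holds for all thresholds and levels. Corollary 1(i) measures the size of the extension.

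The proof of Theorem 1 never uses $\operatorname{Var}(\epsilon\mid X)=1$. It therefore applies with any positive uncertainty measure in place of $\sigma$, provided the range, continuity and tail conditions hold for that measure.

The results have three main restrictions. First, they concern all thresholds at once, since optimality at one threshold involves only one value of each $F_x$. Second, the scale must vary at fixed mean, which excludes models where $\sigma$ is a function of $\mu$. Third, the sharp rates concern $\Delta$, and we do not quantify the power gap under a fixed design. Graded losses and interval targets are not treated.

## Appendix A: Technical Proofs

For fixed $w$, write $u(\mu,\sigma,z)=\mathbf 1\{z\ge0\}-F_{\mu,\sigma,w}(z)$, and let $\mathbb E_{\mu,\sigma}$ denote the corresponding conditional expectation. For a polynomial $R$ with the required moments finite, integration by parts gives
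$$\mathbb E_{\mu,\sigma}R(\epsilon)=R(0)+\int R'(z)u(\mu,\sigma,z)\,dz. \tag{2}$$
Constants $C,a>0$ may change from line to line. They depend only on $(p,b)$ in A.2 and only on $p$ in A.3.

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Under any design, $Z_c(X)$ has a continuous law, so there is a margin set $B_t$ of each probability $t\in[0,1]$. Let $B$ also have probability $t>0$. The sets $B_t\setminus B$ and $B\setminus B_t$ have equal mass, and each value of $e_c$ on the first exceeds each value on the second by at most $\Delta$. The excess FDR of $B_t$ is therefore at most $\Delta$. If $\Delta=0$, then $B_t$ has no larger FDR and no smaller power than $B$.

Now suppose $Z_c(x)\ge Z_c(x')$ and $d=e_c(x)-e_c(x')>0$. The function $Z_c$ is nonconstant on $\Theta$, and it is strictly monotone along any segment whose endpoints have different scores. A tie can thus be broken by moving one of the points arbitrarily little. By continuity, we may assume $Z_c(x)>Z_c(x')$, with an arbitrarily small change in $d$. Choose neighborhoods $U\ni x$ and $U'\ni x'$ such that both $Z_c$ and $e_c$ are uniformly larger on $U$ than on $U'$. Giving each mass $1/2$ and shrinking them yields excess FDR tending to $d$. This completes (i).

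For (iii), give $U$ mass $\lambda\in(0,1)$ and $U'$ mass $1-\lambda$. Shrink them until $e_c$ is within $\lambda d/4$ of its value at the respective center, and put $q=e_c(x')+\lambda d/2$. A non-null margin set has at least a fraction $\lambda$ of its mass in $U$, so its FDR is at least $e_c(x')+3\lambda d/4>q$. The rule $U'$ is feasible and has power at least
$$\frac{(1-\lambda)(1-q)}{(1-\lambda)(1-q)+\lambda}.$$
This tends to one as $\lambda\to0$, because $e_c(x')<1$.

For (ii), let $G(t)=\mathbb E[e_c(X)\mathbf 1\{X\in B_t\}]$, and let $G^*(t)$ be the minimum of this expectation over all sets of probability $t$. The design is atomless, so the minimum is attained and equals the integral over $[0,t]$ of the quantile function of $e_c(X)$. In particular, $G^*$ is convex. The function $G-G^*$ is continuous, nonnegative, and zero at $0$ and $1$. It is positive somewhere: take a margin set separating $U$ from $U'$, and exchange equal positive masses of these two sets.

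Let $t_0\in(0,1)$ be the largest maximizer of $G-G^*$, and put $q_0=G^*(t_0)/t_0$. If $G^*(t)/t=q_0$ for some $t>t_0$, then $G^*$ is linear on $[0,t]$ with slope $\operatorname{ess\,inf}e_c(X)$. This makes $G-G^*$ nondecreasing there, contradicting the choice of $t_0$. Hence $G(t)/t>q_0$ on $[t_0,1]$.

Choose $q$ strictly between $q_0$ and $\min_{t\in[t_0,1]}G(t)/t$. Every feasible margin rule has $t<t_0$, so its probability of a correct selection is
$$t-G(t)\le t_0-G(t_0)<t_0-G^*(t_0).$$
The last value is attained by a feasible rule. ∎

**Proof of Proposition 2.** By (2) and the moment assumption, $\int zu\,dz=1/2$ and $|u|\le C(1+|z|)^{-4}$. Let $\chi$ be a smooth function whose compact support has its $\eta$-neighborhood inside the range of $\mu$. For admissible $\sigma+s$ and $|sz|<\eta$, (1) gives
$$\int\chi(\mu)u(\mu,\sigma+s,z)\,d\mu=\int\chi(\mu-sz)u(\mu,\sigma,z)\,d\mu.$$
Multiply by $z$ and integrate over $|z|<\eta/|s|$. The omitted part of $\int zu\,dz$ is $O(s^2)$, so
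$$\iint_{|z|<\eta/|s|}z\{\chi(\mu-sz)-\chi(\mu)\}u(\mu,\sigma,z)\,d\mu\,dz=O(s^2).$$
Divide by $s$ and let $s\to0$. Dominated convergence and (2) give $\int\chi'(\mu)\,\mathbb E_{\mu,\sigma}\epsilon^3\,d\mu=0$. The skewness is continuous in $\mu$ and has zero weak derivative, so it is constant. ∎

### A.2 Proof of Theorem 1

We use three classical inequalities (DeVore and Lorentz, 1993), with all norms being suprema.

- **Markov:** a polynomial $P$ of degree $n$ on an interval of length $h$ satisfies $\|P'\|\le2n^2\|P\|/h$.
- **Bernstein:** on $[-M,M]$, it satisfies $|P'(\mu)|\le n(M^2-\mu^2)^{-1/2}\|P\|$.
- **Bernstein, band-limited form:** a bounded function $h$ with Fourier spectrum in $[-\Omega,\Omega]$ satisfies $\|h'\|\le\Omega\|h\|$.

Put $V(z)=\exp(|z/b|^p/2)$. The tail condition gives $|u|\le2V^{-2}$ and $\mathbb E_{\mu,\sigma}[(1+2|\epsilon|)V(\epsilon)]\le C$.

> **Lemma 1 (Weighted approximation).** Let $p\ge1$, and let $f$ be 1-Lipschitz with $f(0)=0$. For each $n\ge2$, there is a polynomial $P_n$ of degree at most $n$ with $|f-P_n|\le C\rho_p(n)V$ on $\mathbb R$.

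*Proof.* Fix a real Schwartz function $K$ with integral one and spectrum in $[-1,1]$, and let $K_\Omega(z)=\Omega K(\Omega z)$. Any 1-Lipschitz $h$ satisfies
$$|h-h*K_\Omega|\le C/\Omega,\qquad |(h*K_\Omega)^{(n)}|\le C\Omega^{n-1}.$$

For $p>1$, take $\Omega=n^{1-1/p}/(2eb)$. Let $P_n$ be the Taylor polynomial of $f*K_\Omega$ at zero, of degree $n-1$. Since $|z|^n\le(2bn^{1/p})^nV(z)$, the remainder is at most $C\Omega^{-1}(e\Omega|z|/n)^n\le CV(z)/\Omega$.

For $p=1$, let $h$ be $f$ clipped to lie between $\pm(2n-|z|)_+$. Then $h$ is 1-Lipschitz, $\|h\|_1\le4n^2$, and $|f-h|\le z^2/n\le CV/n$. Moreover,
$$h*K_\Omega(z)=\int_{-\Omega}^{\Omega}\alpha(\omega)e^{i\omega z}\,d\omega,\qquad|\alpha|\le Cn^2.$$
The map $\zeta=\tanh(\pi b\omega/2)$ sends the strip $|\operatorname{Im}\omega|<1/(2b)$ conformally onto the unit disk. Expand $e^{i\omega z}=\sum_{j\ge0}Q_j(z)\zeta^j$. Each $Q_j$ is a polynomial of degree at most $j$, and Cauchy's estimate gives $|Q_j|\le V$.

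Choose $\Omega\asymp\log n$ by $\tanh(\pi b\Omega/2)=1-n^{-1/2}$. Truncating the expansion at $j=n$ changes the integral by at most $Cn^{5/2}\Omega e^{-\sqrt n}V\le C\rho_1(n)V$. The real part of the truncated integral is the required polynomial. ∎

For an integer $k\ge2$, let $\chi$ be the $2k$-fold convolution of a fixed smooth probability density rescaled to $[-1/(2k^2),1/(2k^2)]$. It is supported in $[-1/k,1/k]$, and $\|\chi^{(j)}\|_1\le(Ck^2)^j$ for $j\le2k$. Define
$$\Gamma_f(\mu,\sigma)=\int\chi(t)\,\mathbb E_{\mu-t,\sigma}f(\epsilon)\,dt.$$
The next lemma is the main step.

> **Lemma 2 (Slow variation of polynomial moments).** There is $A=A(p,b)\ge1$ with the following property. Let $r\ge1$ and $M=kr$, and suppose $L\ge2M$ and $\Delta\le M^{-4Ak}$. If $1\le n\le k$ and $R$ is a polynomial of degree at most $n$ with $|R|\le V$, then $\Gamma_R$ varies by at most $Cn/k$ on $[-r,r]\times[1,2]$.

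*Proof.* Put $s_0=M^{-A}\le1/2$, so that $\sqrt\Delta\le s_0^{2k}$. All constants $C$ below are independent of $A$. Finitely many error terms of the form $M^{Ck}s_0^k$ will occur, and we choose $A$ so that each is at most $1/M$.

Let $v(\mu,\sigma,z)=\int\chi(t)u(\mu-t,\sigma,z)\,dt$. Since $2\le k\le M$, for $|\mu|\le M+1$ we have
$$|v|\le2V^{-2},\qquad|\partial_\mu^jv|\le M^{Ck}V^{-2}\ \ (j\le2k),\qquad\int|z|^jV^{-1}dz\le M^{Ck}\ \ (j\le3k). \tag{3}$$
For $|\mu|\le M$, $|sz|\le1$ and $\sigma,\sigma+s\in[1,2]$, averaging (1) gives
$$|v(\mu,\sigma+s,z)-v(\mu+sz,\sigma,z)|\le\min(\Delta,4V^{-2})\le2s_0^{2k}V^{-1}. \tag{4}$$
Define $m_j(\mu,\sigma)=\int z^jv\,dz$. Because the residuals are centered, $m_0=0$.

*Step 1: $m_j$ is nearly a polynomial in $\mu$.* Fix $|\mu|\le M$ and $\sigma$. Choose an interval $S$ of length $s_0$, with endpoint zero, such that $\sigma+S\subset[1,2]$. On $S$, define
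$$\Psi(s)=\int_{|z|\le1/s_0}v(\mu+sz,\sigma,z)\,dz.$$
Compare $\Psi(s)$ with $m_0(\mu,\sigma+s)=0$. Use (4) on $|z|\le1/s_0$, and use $1\le(s_0|z|)^{2k}$ with (3) on the complement. This gives $|\Psi|\le M^{Ck}s_0^{2k}$. Also, $|\Psi^{(2k)}|\le M^{Ck}$ by (3).

The Taylor polynomial of $\Psi$ at zero, of degree $2k-1$, is therefore bounded by $M^{Ck}s_0^{2k}$ on $S$. For $j\le k$, applying Markov's inequality $j$ times yields
$$|\Psi^{(j)}(0)|\le(8k^2/s_0)^jM^{Ck}s_0^{2k}\le M^{Ck}s_0^k.$$
Now $\Psi^{(j)}(0)=\int_{|z|\le1/s_0}z^j\partial_\mu^jv\,dz$. By (3), extending this integral to $\mathbb R$ costs at most $M^{Ck}s_0^k$. Hence
$$|\partial_\mu^jm_j(\mu,\sigma)|\le M^{Ck}s_0^k\qquad(1\le j\le k,\ |\mu|\le M). \tag{5}$$

*Step 2: variation in $\mu$.* Let $P$ be any polynomial of degree at most $n+1$ with $|P|\le(1+2|z|)V$. Then $|\Gamma_P|\le C$. Write $P'=\sum_{j\le n}\gamma_jz^j$. Markov's inequality on $[-1,1]$ gives $|\gamma_j|\le M^{Ck}$, and (2) gives
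$$\Gamma_P=P(0)+\sum_{j=1}^n\gamma_jm_j.$$
For fixed $\sigma$, replace each $m_j$ by its Taylor polynomial at $\mu=0$ of degree $j-1$. By (5), this changes both $\Gamma_P$ and $\partial_\mu\Gamma_P$ by at most $M^{Ck}s_0^k\le1/M$ on $[-M,M]$. The resulting polynomial has degree less than $n$ and is bounded by $C$ there. Since $r\le M/2$, Bernstein's inequality gives
$$|\partial_\mu\Gamma_P(\mu,\sigma)|\le Cn/M\qquad(|\mu|\le r). \tag{6}$$
Taking $P=R$, the variation of $\Gamma_R$ over $\mu\in[-r,r]$ is at most $Cn/k$.

*Step 3: variation in $\sigma$.* Let $\widetilde R(z)=zR(z)-\int_0^zR$. Then $\widetilde R'=zR'$ and $|\widetilde R|\le2|z|V$, so (6) applies to $\widetilde R$. Put $s_1=s_0^k$. For $|\mu|\le r$, $0<s\le s_1$ and $\sigma+s\le2$,
$$|v(\mu,\sigma+s,z)-v(\mu,\sigma,z)-sz\,\partial_\mu v(\mu,\sigma,z)|\le2s_1^2V^{-1}+M^{Ck}s^2z^2V^{-2}.$$
When $|sz|\le1$, this follows from (4) and Taylor's theorem. When $|sz|>1$, it follows directly from (3). Integrating against $R'$ gives
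$$|\Gamma_R(\mu,\sigma+s)-\Gamma_R(\mu,\sigma)-s\,\partial_\mu\Gamma_{\widetilde R}(\mu,\sigma)|\le M^{Ck}s_1^2.$$
Any subinterval of $[1,2]$ splits into at most $2/s_1$ such steps. Summing and using (6), the variation in $\sigma$ is at most $Cn/M+M^{Ck}s_0^k\le Cn/k$. ∎

**Proof of Theorem 1.** Assume $\Delta\le(Nr)^{-N}$. We show $D_r\le C\rho_p(N)$. The tail bound gives $D_r\le C$, which settles the case $N<8A$. Otherwise, let $k\ge2$ be the largest power of two with $4Ak\le N$. Then Lemma 2 applies, $\rho_p(k)\le C\rho_p(N)$, and $\sqrt\Delta\le1/k$.

Let $f$ be 1-Lipschitz with $f(0)=0$. Using Lemma 1, write
$$f=P_2+\sum_{i=2}^{\log_2k}(P_{2^i}-P_{2^{i-1}})+(f-P_k).$$
Counting $P_2$ as $i=1$, the $i$th polynomial term has degree at most $2^i$ and is bounded by $C\rho_p(2^i)V$. The final term is bounded by $C\rho_p(k)V$. By Lemma 2, $\Gamma_f$ varies on $[-r,r]\times[1,2]$ by at most
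$$C\sum_{i=1}^{\log_2k}\rho_p(2^i)\frac{2^i}{k}+C\rho_p(k)\le C\rho_p(k). \tag{7}$$

It remains to remove the smoothing. For $0<t\le1/k$, let
$$h(z)=F_{\mu,\sigma,w}(z)-F_{\mu+t,\sigma,w}(z-t/\sigma).$$
The definition of $\Delta$ at $c=\mu+\sigma z$ gives $h\ge-\Delta$. Centering gives $\int h=t/\sigma$, and the tail bound gives $\int h_-\le\sqrt\Delta\int|h|^{1/2}\le C\sqrt\Delta$. Adding the cost $t/\sigma$ of the shift,
$$W_1(F_{\mu,\sigma,w},F_{\mu+t,\sigma,w})\le2t+C\sqrt\Delta\le C/k.$$
Consequently $|\Gamma_f-\mathbb E_{\mu,\sigma}f(\epsilon)|\le C/k\le C\rho_p(k)$.

Finally, two points that differ only in $w$ have equal scores for every $c$. Their residual distribution functions differ by at most $\Delta$, so their $W_1$ distance is at most $C\sqrt\Delta$. Combining these bounds with (7) and taking the supremum over $f$ proves the theorem, by Kantorovich–Rubinstein duality. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

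Write $\widehat g(\omega)=\int g(z)e^{i\omega z}dz$. We first construct perturbations that have many vanishing moments but are not too small.

> **Lemma 3 (Perturbations).** For $p\ge1$ and $n\ge2$, there is a real $C^1$ function $g$ with
> $$\int z^jg=0\ \ (0\le j\le n),\qquad|g|+|g'|\le f_p(z)e^{-14|z|},\qquad\|g\|_1\ge a\rho_p(n).$$
> For $p<1$, there is a nonzero real $C^1$ function $g$ with $|g|+|g'|\le f_p$ and $\widehat g=0$ on $(-8,8)$.

*Proof.* Let $p>1$, put $p'=p/(p-1)$, and fix an integer $\ell\ge p'/2$. We claim that, for real $\xi$ and $y$,
$$|1-\cos^{2\ell}(\xi+iy)|\le\exp(C|y|^{p'}). \tag{8}$$
The number $\zeta=\cos(\xi+iy)$ satisfies $|\zeta|\le\cosh y$ and $|\operatorname{Im}\zeta|\le\sinh|y|$. Fix $y_0\in(0,1]$ with $\cosh^{2\ell}y_0\le\sqrt2$. There are three cases.

- If $|y|\ge y_0$, the bound $1+e^{2\ell|y|}$ suffices.
- If $|y|<y_0$ and $\zeta$ is within angle $\pi/(8\ell)$ of the real axis, then $|1-\zeta^{2\ell}|^2\le1-\sqrt2|\zeta|^{2\ell}+|\zeta|^{4\ell}\le1$.
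- Otherwise $|\zeta|\le C|y|$, and the bound $1+C|y|^{2\ell}$ suffices.

Set $\Omega=n^{1/p'}$ and $\Lambda(\omega)=\{1-\cos^{2\ell}(\pi\omega/(2\Omega))\}^n$. By (8), $|\Lambda(\xi+iy)|\le\exp(C|y|^{p'})$.

For $p=1$, instead set $\Omega=1+\log n$ and $\Lambda(\omega)=\tanh^{2n}\omega$. This function is analytic and bounded by one on $|\operatorname{Im}\omega|\le\pi/4$. In both cases, $\Lambda$ has a zero of order $2n$ at the origin, $\Lambda(\Omega)\ge1/2$, and $1\le\Omega\le C/\rho_p(n)$.

Fix a smooth probability density $\phi$ supported in $[-1,1]$, so that $|\widehat\phi(\xi+iy)|\le Ce^{|y|}(1+|\xi|)^{-3}$. Define $h$ by
$$\widehat h(\omega)=\Omega^{-1}\Lambda(\omega)\widehat\phi(\omega-\Omega).$$
Shifting the inversion contour to $\operatorname{Im}\omega=-y\operatorname{sign}z$, with $y\ge0$, gives
$$|h(z)|+|h'(z)|\le Ce^{2y-y|z|}\sup_\xi|\Lambda(\xi\pm iy)|.$$
Here the factor $\Omega^{-1}$ absorbs the factor of order $\Omega$ produced by differentiation. Take $y$ to be a small multiple of $|z|^{p-1}$ if $p>1$, and $y=\pi/4$ if $p=1$. Then $|h|+|h'|\le Ce^{-a|z|^p}$, uniformly in $n$.

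The moments of $h$ of order at most $n$ vanish, and $\|h\|_1\ge|\widehat h(\Omega)|\ge1/(2\Omega)$. Let $h_1$ be whichever of its real and imaginary parts has the larger $L^1$ norm. Then $g(z)=\gamma h_1(\lambda z)$ has the stated properties, for $\lambda$ large and $\gamma$ small depending only on $p$.

For $p<1$, let $\tau_j=j^{-1/p}$, $\tau=\sum_j\tau_j<\infty$, and
$$\psi(z)=\prod_{j\ge1}\frac{\sin(\tau_jz)}{\tau_jz}.$$
This is the characteristic function of a variable bounded by $\tau$, so $|\psi'|\le\tau$ and its spectrum lies in $[-\tau,\tau]$. Each factor with $j\le(|z|/2)^p$ has modulus at most $1/2$, so $|\psi(z)|\le2^{1-(|z|/2)^p}$. Take $g(z)=\gamma\psi(\lambda z)^2\cos\{(2\lambda\tau+8)z\}$, again with $\lambda$ large and $\gamma$ small. ∎

**Proof of Theorem 2.** Let $\Phi_p$ be the distribution function of $f_p$, let $\kappa=1/16$, and put $T_0(c)=\sin(\pi c/r)$. Each construction starts from
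$$F_x(z)=\Phi_p(z)+\kappa T(\mu+\sigma z)g(z), \tag{9}$$
for which
$$e_c(x)=H_c\{-Z_c(x)\},\qquad H_c(z)=\Phi_p(z)+\kappa T(c)g(z).$$
In each case the perturbation vanishes at $\pm\infty$, and we check that its derivative is at most $f_p/2$ in modulus. Then $F_x$ is a distribution function with the stated density bounds, which imply the tail condition for a suitable $b_p$. By (2), the mean and variance are preserved if the perturbation is orthogonal to $1$ and $z$.

To bound $D_r$ from below, we set $\sigma=1$ and use
$$\max_{\mu\in\{0,-r/2\}}\int|T_0(\mu+z)-T_0(\mu+r+z)|\,|g(z)|\,dz\ge\|g\|_1. \tag{10}$$
This holds because the two integrands are $2|\sin(\pi z/r)||g|$ and $2|\cos(\pi z/r)||g|$.

*Part (c).* Take $T=T_0$, with $g$ from Lemma 3. The derivative of the perturbation is bounded by $2\pi\kappa f_p<f_p/2$. Since $\widehat g$ vanishes near $\pm\pi\sigma/r$, the perturbation is orthogonal to every polynomial. Each $H_c$ is increasing, so $\Delta=0$. By (10), $D_r\ge\kappa\|g\|_1$.

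*Part (a).* Let $n=n_0N$, where $n_0\ge20$ is an integer depending only on $p$. Take $g$ from Lemma 3, and let $T$ be the Taylor polynomial of $T_0$ at zero, of degree $n-1$. For $|\mu|\le Nr$ and $c=\mu+\sigma z$, we have $\pi|c|/r\le\pi(N+2|z|)$. The inequality $t^j/j!\le2^{-j}e^{2t}$ for $t\ge0$ gives
$$|T(c)-T_0(c)|+|T'(c)-T_0'(c)|\le\eta_ne^{13|z|},\qquad\eta_n=8\cdot2^{-n/2}. \tag{11}$$
Choose $n_0$ so that $\eta_n\le\|g\|_1/4\le1/4$ for all $N\ge2$.

The derivative of the perturbation is then bounded by $7\kappa f_p<f_p/2$. The polynomials $T(\mu+\sigma z)$ and $zT(\mu+\sigma z)$ have degree at most $n$ in $z$, so the mean and variance are preserved.

For fixed $c$, the values $z=(c-\mu)/\sigma$ with $(\mu,\sigma)\in\Theta$ fill an interval. On that interval, (11) gives $|T(c)g'(z)|\le2f_p(z)$, so $H_c$ is increasing there. Hence $\Delta=0$. Finally, (10) and (11) give
$$D_r\ge\kappa(\|g\|_1-2\eta_n)\ge a\rho_p(N).$$

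*Part (b).* Let $n=n_0N$ if $p>1$, and $n=n_0N^2$ if $p=1$. Take $T=T_0$ and $g$ from Lemma 3, and define
$$\alpha_i(\mu,\sigma)=\int z^iT_0(\mu+\sigma z)g(z)\,dz,\qquad i=0,1.$$
Subtracting the Taylor polynomial of $z\mapsto T_0(\mu+\sigma z)$ of degree $n-1$ gives
$$|\alpha_i|\le r^{-n}\int\frac{(2\pi|z|)^n}{n!}(1+|z|)|g(z)|\,dz.$$
For $p>1$, the right side is at most $(Cn^{1/p-1}/r)^n$, because $\int|z|^nf_p\le(Cn^{1/p})^n$. For $p=1$, it is at most $(2r)^{-n}$, because $t^n/n!\le2^{-n}e^{2t}$. For all sufficiently large $n_0$, both cases give
$$|\alpha_i|\le2^{-n_0}(Nr)^{-N}\qquad\text{on }\mathbb R\times[1,2].$$

Fix smooth functions $\phi_0,\phi_1$ supported in $[-1,1]$ with $\int z^i\phi_j=\mathbf 1\{i=j\}$ for $i,j\in\{0,1\}$. Subtract $\kappa(\alpha_0\phi_0+\alpha_1\phi_1)$ from (9). This restores the mean and variance exactly. The correction, its $z$-derivative and its $L^1$ norm are all bounded by $\theta=C2^{-n_0}(Nr)^{-N}$, with $C$ independent of $n_0$. The density bounds therefore hold for large $n_0$.

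Each $H_c$ is increasing, so $\Delta\le2\theta$. By (10), $D_r\ge\kappa\|g\|_1-2\theta$. Since $\|g\|_1\ge a/(n_0N^2)$, a sufficiently large $n_0$, depending only on $p$, gives $\Delta\le(Nr)^{-N}$ and $D_r\ge\kappa\|g\|_1/2\ge a\rho_p(N)$. ∎

**Proof of Corollary 1.** For (i), apply Theorem 1 with $N=\lfloor L/r\rfloor$. For the reverse bound, take the model of Theorem 2(a) with $N=\lceil L/r\rceil$ and restrict it to $|\mu|\le L$.

For (ii), every location–scale model has $\Delta=0$. Conversely, if $\Delta=0$ and $p\ge1$, letting $N\to\infty$ in Theorem 1 gives $D_r=0$ for every $r$. Theorem 2(c) supplies the counterexample for $p<1$.

For (iii), set $r=1$. The smallest $N$ with $C\rho_p(N)<d$ gives the lower bound $N^{-N}$ by Theorem 1. The largest $N$ with $a_p\rho_p(N)\ge d$ gives the upper bound $N^{-N}$ by Theorem 2(b). Both values of $N$ are $\Theta(d^{-p/(p-1)})$ when $p>1$, and $e^{\Theta(1/d)}$ when $p=1$. ∎
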